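\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{example}{Example}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cL}{\mathcal{L}}

\title{Opening Markets with Data:\\ Sharp Welfare Limits when Residual Uncertainty\\ Bounds Demand Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much can data raise welfare if it tells a monopolist a consumer's demand curve but never her willingness to pay? Suppose that every demand curve the data could reveal is convex. Then no segmentation brings deadweight loss below half of the uniform-pricing profit. For any population of linear demand curves, with ties broken toward lower prices, some segmentation attains this bound, raises no price, and gives the seller no gain. The bound is therefore sharp for every convex aggregate demand. Linear demand belongs to a one-parameter family whose limit is the model of Bergemann, Brooks and Morris. For this family I find the Pareto frontier under every prior. The entire surplus set is a triangle if aggregate demand is smooth and regular and residual uncertainty is small. Under more general curvature bounds, with regularity conditions on the bound and on aggregate demand, I find an optimal segmentation for every welfare weight. For logit and probit demand with finitely many types, I find the leading term of the unavoidable loss as the noise vanishes.
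\end{abstract}

\newpage
\section{Introduction}

Regulators who examine personalized pricing must decide which uses of consumer data to allow. They need to know how much is at stake: how much the best data could add to welfare, and how much the worst data could take away.

Bergemann, Brooks and Morris (2015, henceforth BBM) answer this question for data that can reveal willingness to pay exactly. The attainable pairs of consumer and producer surplus form a triangle. At its best corner there is no deadweight loss and the seller earns only her uniform-pricing profit. Actual data are much less precise. Farboodi, Haghpanah and Shourideh (2025, henceforth FHS) therefore study data that reveal at most a consumer's \emph{type}, where each type is a downward-sloping demand curve. They characterize when welfare is monotone in information. For the non-monotone case they bound the rate at which information changes welfare and find the best local direction.

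FHS do not identify the best segmentation in the non-monotone case. Their bounds also assume partial inclusion, so that no type is ever priced out. This sets aside the oldest tradeoff in the subject: price discrimination misallocates output among the markets that are already served, but it may open new ones. The tradeoff is hard to analyze because exclusion makes revenue non-concave, and the seller's first-order condition no longer describes her choice.

This paper resolves the tradeoff for several classes of demand. The starting point is that residual uncertainty limits how sharply a segment's demand curve can bend downward, whatever the data. Among all families of types that obey a given limit, one is the most informative. Solving that family gives bounds for all the others, and these bounds cannot be improved from the limit and aggregate demand alone.

\paragraph{First result.} Suppose that no type's density of willingness to pay grows faster than $v^{k-1}$. The case $k=1$ is convex demand, and $k\to\infty$ removes the restriction. The most informative family consists of the curves $1-(p/\theta)^k$, which for $k=1$ is the linear model of Pigou (1920). Let $w$ be first-best surplus and $\pi^*$ the uniform-pricing profit. For every prior on this family,
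\begin{equation}\label{eq:intro}
\text{maximal total surplus}=w-\frac{\pi^*}{k+1},\qquad
\text{maximal consumer surplus}=w-\pi^*-\frac{\pi^*}{k+1}.
\end{equation}
One segmentation attains both values. It serves every type and raises no price. As in BBM, it relies on an indifferent seller choosing the lower price. The Pareto frontier is the straight line from this outcome to the full-information outcome. If aggregate demand is smooth, its revenue falls above the monopoly price, and $k$ is large, the entire surplus set is a triangle. This identifies the worst data as well.

For an example, let half of the consumers have values uniform on $[0,1]$ and half on $[0,4]$. The uniform price is $2$, which excludes the first group. Full information opens that market, but the seller takes most of the gain. The best data pool the first group with half of the second. In that segment the seller is just willing to charge $2/3$. Table~\ref{tab:ex} compares the outcomes.

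\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Consumer surplus & Profit & Deadweight loss\\
\midrule
No data & $1/4$ & $1/2$ & $1/2$\\
Full information & $5/16$ & $5/8$ & $5/16$\\
Best data & $1/2$ & $1/2$ & $1/4$\\
\bottomrule
\end{tabular}
\caption{Three segmentations of a market with two linear demand curves.}
\label{tab:ex}
\end{table}

\paragraph{Second result.} For other limits on curvature, the most informative family consists of shifts of a single demand curve. FHS show that for such families, under partial inclusion, the slope of one index determines whether information is good or bad. I show that this slope also governs the global problem with exclusion. If the index for total surplus is nondecreasing and concave, deadweight loss is at least the integral of its slope against aggregate revenue. If aggregate demand is also regular, this bound is attained, and for every welfare weight an optimal segmentation has two parts. It reveals the types above a threshold, and it uses information about the others only to open markets.

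Additive logistic noise obeys one of these limits. With finitely many types and a small noise scale $\sigma$, I show that the best consumer surplus falls short of $w-\pi^*$ by $\sigma$, to leading order. With normal noise the shortfall is $\sigma/\sqrt{2\ln(1/\sigma)}$.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:first} and~\ref{sec:second} present the two results. Section~\ref{sec:conc} concludes. Complete proofs are in the appendix.

\subsection{Related Literature}\label{sec:lit}

The model is that of FHS and the question is that of BBM. The working-paper version of BBM (2013) studies surplus sets in examples with partial information, and Cummings et al.\ (2020) compute optimal segmentations from noisy signals by linear programming. Bergemann, Heumann and Wang (2024) find the consumer-optimal segmentation for a seller who screens by quality, when data can reveal values. Recent papers study the limits of price discrimination with a Bayesian seller (Deng et al., 2026), with an unknown aggregate market (Tekdir, 2026), and given observed market data (Thereze and Vaidya, 2026). I know of no earlier closed-form frontier for arbitrary priors under residual uncertainty with exclusion, even for linear demand.

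The classical literature compares uniform pricing with full separation (Pigou, 1920; Robinson, 1933; Varian, 1985). The index in the second result comes from Cowan (2007), Aguirre, Cowan and Vickers (2010), and FHS. It is also known that curvature bounds the ratios of consumer surplus and deadweight loss to profit in a single market (Malueg, 1994; Anderson and Renault, 2003). The outer bound in Theorem~\ref{thm:one} is of this kind. The new content of that theorem is that the bound is attained.

The construction that opens markets adapts BBM's device of keeping the seller indifferent among several prices. Haghpanah and Siegel (2023) construct Pareto-improving segmentations in multiproduct markets. Kolotilin, Corrao and Wolitzky (2025) characterize optimal signals when a first-order condition determines the receiver's action, which is the property that fails here. The threshold in Theorem~\ref{thm:two} uses the tangency argument from linear persuasion (Dworczak and Martini, 2019; Kolotilin, Mylovanov and Zapechelnyuk, 2022), combined with the seller's non-local constraints. Lemma~\ref{lem:mix} is a version of Khinchine's representation of unimodal distributions (see Olshen and Savage, 1970). Theorem~\ref{thm:three} uses the isoperimetric function of a log-concave distribution (Bobkov, 1996).

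\section{Model}\label{sec:model}

A seller with zero marginal cost faces consumers with unit demand. A fraction $D(p,\theta)$ of the consumers of type $\theta$ are willing to pay at least $p$, and $D(\cdot,\theta)$ is continuous. Revenue is $R(p,\theta)=pD(p,\theta)$ and consumer surplus is $\int_p^\infty D(v,\theta)\dd v$. Types have a prior $\mu_0$, and $D(p)$ and $R(p)$ denote aggregate demand and revenue. Throughout, first-best surplus $w=\int_0^\infty D(v)\dd v$ is positive and finite. Let $p^*$ be the lowest maximizer of $R$ and let $\pi^*=R(p^*)$.

A \emph{market} is a distribution over types. A \emph{segmentation} is a distribution over pairs $(\mu,p)$ such that the markets $\mu$ average to $\mu_0$ and $p$ maximizes revenue in $\mu$. It thus specifies how ties are broken. The size of a market does not affect its optimal prices, so I often treat markets and priors as finite measures.

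A segmentation yields consumer surplus $CS$, profit $\Pi\ge\pi^*$, and deadweight loss $w-CS-\Pi$. The \emph{surplus set} is the set of attainable pairs $(CS,\Pi)$. It is convex. For $\alpha\in(0,1]$, the \emph{$\alpha$-surplus} is $\alpha CS+(1-\alpha)\Pi$.

To measure residual uncertainty, fix a smooth positive function $g$ on $(0,\infty)$ such that $G(p)=\int_0^p g$ is finite and unbounded.

\begin{defn}[{\bf Curvature bound}]
A demand curve is \emph{$g$-bounded} if it has a density $f=-D'$ on $(0,\infty)$ with $f/g$ nonincreasing. A family is $g$-bounded if each of its types is. The \emph{ceiling family} of $g$ is
\[
D(p,\theta)=\Big(1-\frac{G(p)}{G(\theta)}\Big)^+,\qquad \theta>0 .
\]
\end{defn}

For smooth demand the condition is $D''/D'\le g'/g$, a limit on concavity. In the ceiling family, the type is an upper limit on willingness to pay, and below it the density is proportional to $g$.

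\begin{lem}\label{lem:mix}
A demand curve is $g$-bounded if and only if it is generated by a finite measure on the ceiling family. This measure is unique and linear in the curve. At any optimal price $p$ of a nonzero $g$-bounded curve, $f$ is continuous, $D(p)=pf(p)$, and the measure has no atom at $p$.
\end{lem}

Every type in a $g$-bounded family is thus a mixture of ceiling types. The surplus set of that family is therefore contained in the surplus set of the ceiling family with the same aggregate demand.

\section{The Surplus Triangle and Its Frontier}\label{sec:first}

In this section $g(v)=v^{k-1}$ with $k>0$. The ceiling family is then the \emph{power family} $D(p,\theta)=(1-(p/\theta)^k)^+$. Willingness to pay is $\theta$ times a noise term that tends to one as $k\to\infty$. For $k=1$ the family covers linear demands $(a-bp)^+$ with any intercepts and slopes, since $a$ can be absorbed into the prior. Define
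\[
B_k=\frac{k+2}{k+1},\qquad A_k=(k+1)^{1/k}-B_k,
\]
\[
T_k=\big\{(CS,\Pi):\ \Pi\ge\pi^*,\ \ A_k\Pi\le CS\le w-B_k\Pi\big\}.
\]

\begin{thm}[{\bf Limits of price discrimination}]\label{thm:one}
Let $g(v)=v^{k-1}$.
\begin{enumerate}
\item[(i)] For every $g$-bounded family and every prior, the surplus set is contained in $T_k$.
\item[(ii)] For the power family and every prior, the whole edge of $T_k$ on which $CS=w-B_k\Pi$ is attained. Its endpoint with $\Pi=\pi^*$ is attained by a segmentation that serves almost every type and charges no price above $p^*$.
\item[(iii)] Fix an aggregate demand whose density is positive and continuously differentiable on its support $[0,\bar v]$, with $R'<0$ on $(p^*,\bar v]$. For all sufficiently large $k$, this demand is generated by a prior on the power family, and the surplus set equals $T_k$.
\end{enumerate}
\end{thm}

The apex of $T_k$ is the full-information outcome of the power family. For linear demand, $A_1=1/2$ and $B_1=3/2$. As $k\to\infty$, $A_k\to0$ and $B_k\to1$, which gives BBM's triangle. Statements (i) and (ii) imply \eqref{eq:intro}. By Lemma~\ref{lem:mix}, they also show that \eqref{eq:intro} gives the sharp upper bounds for an analyst who knows only aggregate demand and $k$.

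The gain over uniform pricing has a simple form.

\begin{corol}\label{cor:gain}
In the power family, let $w_0$ be the first-best surplus of the types that buy nothing at $p^*$. The largest gain over uniform pricing is $w_0$, for both consumer surplus and total surplus. The segmentation in Theorem~\ref{thm:one}(ii) maximizes $\alpha$-surplus if $\alpha\ge(k+1)/(2k+3)$. Otherwise full information does.
\end{corol}

The newly served types face positive prices, so they do not generate all of $w_0$ themselves. The remainder comes from lower prices for the higher types who are pooled with them.

\subsection{Proof Sketch}

\paragraph{Step 1: Each dollar of profit carries a deadweight loss.} At an optimal price, profit equals $p^2f(p)$. A profitable segment therefore has many marginal consumers. The curvature bound forces it to have consumers below the margin too, and their lost surplus is at least $1/(k+1)$ times profit. In the power family equality holds whenever every type in the segment is served. So it suffices to serve every type while holding profit at $\pi^*$.

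\paragraph{Step 2: Opening every market at no gain to the seller.} This step needs no functional form.

\begin{prop}[{\bf Opening markets}]\label{prop:open}
Consider finitely many types. Suppose each revenue function is nonnegative, upper semicontinuous, not identically zero, and zero above a finite cutoff $c(\theta)$. Then there is a segmentation, with no more segments than types, such that in every segment:
\begin{enumerate}
\item[(a)] $p^*$ is an optimal price;
\item[(b)] the price charged is at most $p^*$ and at most the cutoff of every type present;
\item[(c)] a type with the lowest cutoff present has at least its prior share.
\end{enumerate}
\end{prop}

Start from the prior and scale up the excluded types until a lower price ties with $p^*$. Freeze the types that this price reaches, scale up the rest, and repeat. This produces a nested sequence of markets, and the prior is a positive combination of them.

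\paragraph{Step 3: The worst data.} At the remaining corner of $T_k$, each segment must sell to a single type while $p^*$ stays optimal. This is harder to arrange than in BBM. The buying type's ceiling lies a fixed proportion above the price, and no other type may fall in that gap. Away from $p^*$, the required distribution of prices solves a renewal equation with a positive kernel. Near $p^*$, I shift these prices upward and correct the resulting error with a small dip in the revenue curves of the high-priced segments.

\subsection{Discussion}

\paragraph{The classical literature.} If uniform pricing serves every type, then $w_0=0$ and Corollary~\ref{cor:gain} reduces, for $k=1$, to Pigou's conclusion that discrimination cannot raise welfare. If the types are so close that no market excludes any of them, the surplus set is just the edge in statement (ii). Statement (iii) therefore cannot hold for all priors.

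\paragraph{The modern literature.} In BBM, consumers never need to concede profit to the seller. Among smooth models of proportional noise, this property singles out the power family.

\begin{prop}\label{prop:only}
Let $D(p,\theta)=D_0(p/\theta)$ for $\theta>0$, where $D_0$ is continuous, $D_0(0)=1$ and $D_0(1)=0$. Suppose that on $(0,1)$ the function $D_0$ is analytic, $D_0'<0$, and $pD_0(p)$ is strictly concave. Then every prior has a consumer-optimal segmentation with profit $\pi^*$ if and only if $D_0(p)=(1-p^k)^+$ for some $k>0$.
\end{prop}

\section{Beyond Proportional Noise}\label{sec:second}

\subsection{General Curvature Bounds}

For a general $g$, define
\[
m(p)=\frac{pg(p)}{2g(p)+pg'(p)},\qquad \kappa(p)=2\alpha-1+\alpha m'(p).
\]
The ceiling family consists of scaled additive shifts of one curve, and $\kappa$ is the slope of the FHS index for such families. Under partial inclusion, information lowers $\alpha$-surplus at prices where $\kappa>0$ and raises it where $\kappa<0$.

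\begin{assum}\label{as:g}
$2g+pg'>0$, and $m$ extends to a continuously differentiable, nondecreasing, concave function on $[0,\infty)$ with $m(0)=0$.
\end{assum}

\begin{assum}\label{as:f}
The aggregate density $f$ is positive and continuously differentiable on $(0,\bar v]$ and zero above $\bar v$. On $(0,\bar v]$, the ratio $f/g$ is strictly decreasing and $(-R'')^+/(2g+pg')$ is nonincreasing.
\end{assum}

Assumption~\ref{as:g} holds for $g=v^{k-1}$, where $m=p/(k+1)$, and for $g=e^{v/\sigma}$, where $m=\sigma p/(2\sigma+p)$. It makes $\kappa$ nonincreasing. Let $p(\theta)$ be the monopoly price of ceiling type $\theta$, and let
\[
\Lambda(q,\theta)=\int_0^q\kappa(p)R_p(p,\theta)\dd p,\qquad Q=\{q\ge0:\kappa\ge0\text{ on }[0,q)\}.
\]

\begin{thm}[{\bf Optimal segmentation}]\label{thm:two}
Suppose Assumption~\ref{as:g} holds.
\begin{enumerate}
\item[(i)] For every $g$-bounded family, prior and segmentation, deadweight loss is at least
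\[
\ell=\int_0^{p^*}m'(p)R'(p)\dd p,
\]
and consumer surplus is at most $w-\pi^*-\ell$.
\item[(ii)] For the ceiling family under Assumption~\ref{as:f}, the maximal $\alpha$-surplus is
\begin{equation}\label{eq:value}
\alpha w-\max_{q\in Q}\int\min\big\{\Lambda(q,\theta),\,\Lambda(p(\theta),\theta)\big\}\dd\mu_0(\theta).
\end{equation}
An optimal segmentation reveals an upper quantile of the types. It serves all remaining types while holding the seller to her uniform-pricing profit from them. If $\alpha\ge1/2$, the revealed quantile can be taken to be empty, and both bounds in (i) are attained.
\end{enumerate}
\end{thm}

The segments that open markets are explicit. Let $\hat R$ be the revenue curve of the unrevealed types and $q$ its maximizer. For each price $s\le q$ there is a segment whose revenue curve is proportional to
\begin{equation}\label{eq:seg}
R_s(p)=
\begin{cases}
p\,\big(G(s)+sg(s)-G(p)\big), & p\le s,\\
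s^2g(s), & s\le p\le q,\\
s^2g(s)\,\hat R(p)/\hat R(q), & p\ge q.
\end{cases}
\end{equation}
Below its price, this segment has as few consumers as the curvature bound permits. Between $s$ and $q$ the seller is indifferent.

\begin{example}[{\bf Exponential noise}]
Let $g=e^{v/\sigma}$, so that willingness to pay is the type minus exponential noise with mean $\sigma$, conditional on being positive. Let aggregate demand be $1-p$. Both assumptions hold for every $\sigma>0$, and the smallest deadweight loss is
\[
\ell=\sigma-4\sigma^2\ln\Big(1+\frac1{4\sigma}\Big).
\]
It tends to BBM's value $0$ as $\sigma\to0$, and to the uniform-pricing value $1/8$ as $\sigma\to\infty$.
\end{example}

\subsection{Logit and Probit Demand}

Let willingness to pay be $\theta+\sigma\varepsilon$. If $\varepsilon$ is logistic, the family is $e^{v/\sigma}$-bounded, so Theorem~\ref{thm:two}(i) applies at every $\sigma$. The next result finds the loss for small $\sigma$, for this and other noise distributions.

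Suppose $\varepsilon$ has a positive log-concave density $h$ on $\mathbb R$ and distribution function $H$. Let $I=h\circ H^{-1}$. For small $\sigma$, let $u(\sigma)$ be the smaller solution of $I(u)=\sigma$.

\begin{thm}[{\bf Small additive noise}]\label{thm:three}
Fix a prior on finitely many positive types. Suppose $u(c\sigma)/u(\sigma)\to c$ as $\sigma\to0$, for every $c>0$. Then the smallest deadweight loss is $(1+o(1))u(\sigma)$, and the largest consumer surplus is $w-\pi^*-(1+o(1))u(\sigma)$. Here $w$ and $\pi^*$ are evaluated at noise scale $\sigma$.
\end{thm}

For logistic noise, $I(u)=u(1-u)$ and $u(\sigma)\sim\sigma$. For normal noise, $I(u)\sim u\sqrt{2\ln(1/u)}$ and $u(\sigma)\sim\sigma/\sqrt{2\ln(1/\sigma)}$. Both satisfy the hypothesis. The leading term depends on the lower tail of the noise and not on the prior.

\section{Conclusions}\label{sec:conc}

Under a curvature bound, a seller cannot earn profit without excluding some consumers, so even the best data leave a deadweight loss. For linear and power demand, the smallest loss is a fixed fraction of the uniform-pricing profit under every prior. It is reached by data that open every market and give the seller nothing. For other bounds, under Assumptions~\ref{as:g} and~\ref{as:f}, the index that signs the local effect of information also determines the global optimum.

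Two questions remain open. I have characterized the worst outcomes only for the power family with regular aggregate demand and large $k$. For logit and probit demand, I have not found the exact frontier at a fixed noise scale.

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Aguirre, I., S. Cowan and J. Vickers (2010). Monopoly price discrimination and demand curvature. \emph{American Economic Review} 100, 1601--1615.

Anderson, S. and R. Renault (2003). Efficiency and surplus bounds in Cournot competition. \emph{Journal of Economic Theory} 113, 253--264.

Bergemann, D., B. Brooks and S. Morris (2015). The limits of price discrimination. \emph{American Economic Review}, 105, 921--957. Working-paper version, 2013.

Bergemann, D., T. Heumann and M. Wang (2024). Screening and segmenting: A consumer surplus perspective. arXiv:2401.12366.

Bobkov, S. (1996). Extremal properties of half-spaces for log-concave distributions. \emph{Annals of Probability} 24, 35--48.

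Cowan, S. (2007). The welfare effects of third-degree price discrimination with nonlinear demand functions. \emph{RAND Journal of Economics} 38, 419--428.

Cummings, R., N. Devanur, Z. Huang and X. Wang (2020). Algorithmic price discrimination. \emph{Proceedings of SODA}.

Deng, Y., Y. Li, W. Tang and H. Zhang (2026). The limits of price discrimination with a Bayesian seller. arXiv:2607.12615.

Dworczak, P. and G. Martini (2019). The simple economics of optimal persuasion. \emph{Journal of Political Economy} 127, 1993--2048.

Farboodi, M., N. Haghpanah and A. Shourideh (2025). Good data and bad data: The welfare effects of price discrimination. arXiv:2502.03641.

Haghpanah, N. and R. Siegel (2023). Pareto-improving segmentation of multiproduct markets. \emph{Journal of Political Economy} 131, 1546--1575.

Kolotilin, A., R. Corrao and A. Wolitzky (2025). Persuasion and matching: Optimal productive transport. \emph{Journal of Political Economy} 133.

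Kolotilin, A., T. Mylovanov and A. Zapechelnyuk (2022). Censorship as optimal persuasion. \emph{Theoretical Economics} 17, 561--585.

Malueg, D. (1994). Monopoly output and welfare: The role of curvature of the demand function. \emph{Journal of Economic Education} 25, 235--250.

Olshen, R. and L. Savage (1970). A generalized unimodality. \emph{Journal of Applied Probability} 7, 21--34.

Pigou, A. (1920). \emph{The Economics of Welfare}. Macmillan.

Robinson, J. (1933). \emph{The Economics of Imperfect Competition}. Macmillan.

Tekdir, I. (2026). The limits of price discrimination when the market is unknown. arXiv:2610.30408.

Thereze, J. and U. Vaidya (2026). Price discrimination and revealed consumer welfare. arXiv:2610.10172.

Varian, H. (1985). Price discrimination and social welfare. \emph{American Economic Review} 75, 870--875.
\par\endgroup

\appendix
\begin{center}{\Large\bf Appendix}\end{center}
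\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:mix}}

Let $M$ be the right-continuous version of $f/g$. Since $f$ is integrable and $G$ is unbounded, $M(\infty)=0$. A measure $\mu$ on the ceiling family has density $g(v)\int_{\theta>v}G(\theta)^{-1}\dd\mu(\theta)$. This density is $g$-bounded, and it equals $f$ exactly when $\mathrm d\mu=-G\dd M$.

At an optimal price, the one-sided derivatives of revenue give $pf(p-)\le D(p)\le pf(p+)$. Since $f(p+)\le f(p-)$, both are equalities and $M$ has no jump at $p$. \qed

\subsection{Proof of Proposition~\ref{prop:open}}

Set $\nu_1=\mu_0$, $\beta_1=1$ and $p_1=p^*$. Suppose that $\nu_j$ has maximal revenue $\pi^*$, attained at $p^*$, and that $p_j$ is its lowest optimal price. Let $S_j=\{\theta:c(\theta)\ge p_j\}$, and suppose $\nu_j=\beta_j\mu_0$ off $S_j$.

If $S_j$ contains all types, stop and set $1/\beta_{j+1}=0$. Otherwise let $c<p_j$ be the largest cutoff off $S_j$. Consider the measure that equals $\nu_j$ on $S_j$ and $\beta\mu_0$ off $S_j$. Its revenue above $c$ does not depend on $\beta$. Its maximal revenue on $[0,c]$ is less than $\pi^*$ at $\beta=\beta_j$, and is continuous and unbounded in $\beta$. Choose $\beta_{j+1}>\beta_j$ at which this maximum equals $\pi^*$, and call the resulting measure $\nu_{j+1}$. Then $p_{j+1}\le c$, so $S_{j+1}$ strictly contains $S_j$. The induction hypothesis is preserved and the process ends.

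Let $\nu^j$ be the restriction of $\nu_j$ to $S_j$. Its revenue is at most that of $\nu_j$, with equality from $p_j$ upward. Hence $p_j$ and $p^*$ are both optimal for $\nu^j$. With $S_0=\emptyset$, we have $\nu^j=\beta_i\mu_0$ on $S_i\setminus S_{i-1}$ for $i\le j$. Therefore
\[
\mu_0=\sum_j\Big(\frac1{\beta_j}-\frac1{\beta_{j+1}}\Big)\nu^j .
\]
Charging $p_j$ in segment $j$ gives (a) and (b). The types with the lowest cutoff in $\nu^j$ carry the largest multiplier $\beta_j$, which gives (c). \qed

\subsection{Proof of Theorem~\ref{thm:one}}

\subsubsection{Statement (i)}

Consider a segment with demand $D$, density $f$ and optimal price $p$. By Lemma~\ref{lem:mix} its profit is $\Pi=p^2f(p)$. For $v<p$ we have $f(v)\ge f(p)(v/p)^{k-1}$, so its deadweight loss is
\begin{equation}\label{eq:dwl}
\int_0^p vf(v)\dd v\ \ge\ \frac{\Pi}{k+1}.
\end{equation}
For $v>p$ the inequality for $f$ is reversed, so $D(v)\ge D(p)\big(k+1-(v/p)^k\big)^+/k$. Hence
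\begin{equation}\label{eq:cs}
CS\ \ge\ \Pi\int_1^{(k+1)^{1/k}}\frac{k+1-y^k}{k}\dd y=A_k\Pi .
\end{equation}
Average over segments and use $\Pi\ge\pi^*$.

\subsubsection{Statement (ii)}

In the power family, \eqref{eq:dwl} is an equality if every type in the segment is at least $p$. Inequality \eqref{eq:cs} is an equality if a single type buys. Full information therefore attains the apex. By convexity it suffices to find a segmentation with $p\le\theta$ almost surely and $\Pi=\pi^*$. For a finite prior, Proposition~\ref{prop:open} gives one, with $c(\theta)=\theta$.

For a general prior, $\mathbb E\theta=(k+1)w/k$ is finite. Take positive finite-valued random variables $\theta_n$ with $\mathbb E|\theta_n-\theta|\to0$. Let $\gamma_n$ be the joint law of price and type under Proposition~\ref{prop:open} for $\theta_n$. These laws are supported on $\{0\le p\le\theta\}$, so a subsequence converges weakly to a law $\gamma$ on that set, with type marginal $\mu_0$.

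The function $R(p,\theta)$ is continuous, bounded by $\theta$, and $k$-Lipschitz in $\theta$. So the uniform-pricing profits converge to $\pi^*$, and by uniform integrability $\int R\dd\gamma=\pi^*$. In the same way,
\[
\int\chi(p)\big[R(p,\theta)-R(p',\theta)\big]\dd\gamma\ge0
\]
for every $p'$ and every bounded continuous $\chi\ge0$. Taking $p'$ rational shows that almost every $p$ is optimal for the conditional law of $\theta$ given $p$. Thus $\gamma$ defines the required segmentation.

By Lemma~\ref{lem:mix}, $p<\theta$ almost surely. Since total profit is $\pi^*$, the price $p^*$ is optimal in almost every segment. Each segment's revenue is strictly concave on $[0,p]$ and maximal at $p$, so $p\le p^*$.

\subsubsection{Statement (iii)}

For large $k$, $f/v^{k-1}$ is nonincreasing, so Lemma~\ref{lem:mix} supplies the prior. It remains to attain the vertex $(A_k\pi^*,\pi^*)$.

\paragraph{Log prices.} Let $r(x)=R(p^*e^x)/\pi^*$ and $X=\ln(\bar v/p^*)$. Then $r\le1$, $r(0)=1$ and $r'(0)=0$. The function $r$ is twice continuously differentiable up to $X$, has $r'<0$ on $(0,X]$, and vanishes from $X$ on. Define, in the sense of distributions,
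\[
\cL y=y+\frac{y''-(k+2)y'}{k+1}.
\]
The inequality $\cL y\ge0$ says that the demand $e^{-x}y(x)$ is convex in $e^{kx}$. If this demand is bounded and vanishes for large $x$, the inequality is equivalent to $g$-boundedness. In particular $\cL r\ge0$.

A single type with monopoly price at $x=0$, scaled to have unit profit, has revenue
\[
\rho(x)=\big((k+1)e^x-e^{(k+1)x}\big)^+/k .
\]
It vanishes from $\delta=k^{-1}\ln(k+1)$ on, and $\rho'(\delta-)=-(k+1)e^\delta$. Let $\bar\rho=1$ on $(-\infty,0]$ and $\bar\rho=\rho$ on $(0,\infty)$. For a finite measure $K$, write $\bar K(x)=K([x,\infty))$, let $K_\delta$ be $K$ shifted right by $\delta$, and set
\begin{equation}\label{eq:E}
E_K(x)=\int\bar\rho(x-s)\dd K(s)=\int_0^\delta\bar K(x-y)\,|\rho'(y)|\dd y .
\end{equation}
The distribution $\cL\bar\rho$ is the indicator of $(-\infty,0)$ plus a mass $e^\delta$ at $\delta$. Also $1_{x\le0}\le\bar\rho(x)\le1_{x<\delta}$. Therefore
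\begin{equation}\label{eq:LE}
\cL E_K=\bar K+e^\delta K_\delta,\qquad E_K(x+\delta)\le\bar K(x)\le E_K(x).
\end{equation}

Fix a small $\eta<X/6$. Constants in $O(\cdot)$ depend only on $r$. Let $b=\cL r-r$. This measure has density $(r''-(k+2)r')/(k+1)$ below $X$, a positive atom at $X$, and no mass above $X$. Take $k$ so large that $\delta<\eta$, $1/k<\eta$, and $b\ge0$ on $[\eta,X]$. On $[0,6\eta]$ the density of $b$ is $O(\eta)$ and $1-r=O(\eta^2)$.

\paragraph{Prices away from $p^*$.} Consider the following equation for a measure $K^0$ on $[\eta-\delta,X-\delta]$:
\begin{equation}\label{eq:renew}
e^\delta K^0_\delta(\mathrm dx)=b(\mathrm dx)+\Big(\int_{s<x}\rho(x-s)\dd K^0(s)\Big)\mathrm dx\qquad\text{on }[\eta,X].
\end{equation}
The associated map preserves nonnegativity and contracts total variation by the factor $\delta e^{-\delta}<1$. So there is a nonnegative solution.

The integral in \eqref{eq:renew} equals $E_{K^0}-\bar K^0$, and all terms vanish above $X$. By \eqref{eq:LE}, $\cL E_{K^0}-E_{K^0}=b$ on $(\eta,\infty)$. Thus $E_{K^0}-r$ solves $y''=(k+2)y'$ there and vanishes above $X$. Hence $E_{K^0}=r$ on $[\eta,\infty)$, and \eqref{eq:LE} gives
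\begin{equation}\label{eq:sand}
r(x+\delta)\le\bar K^0(x)\le r(x)\qquad(x\ge\eta).
\end{equation}
By \eqref{eq:renew} and \eqref{eq:sand}, on $[2\eta,4\eta]$ the measure $K^0$ has a density of size $O(\eta)$, and $0\le1-\bar K^0=O(\eta^2)$.

\paragraph{Prices near $p^*$.} Let $\omega$ equal $0$ below $2\eta$, equal $1$ above $3\eta$, and be linear in between. Then $\bar K=1-\omega(1-\bar K^0)$ is nonincreasing and defines a probability measure $K$ on $[2\eta,X-\delta]$. On $[2\eta,4\eta]$ it has a density of size $O(\eta)$.

Let $d=E_K-r$ on $[0,\infty)$. On $[0,2\eta]$ we have $E_K=1$, so $d\ge0$ there and $d(0)=d'(0)=0$. Since $\bar K\ge\bar K^0$ on $[\eta,\infty)$, with equality from $3\eta$ on, \eqref{eq:E} shows that $d\ge0$ everywhere and that $d=0$ from $3\eta+\delta$ on. On $(0,4\eta)$, the distribution $\cL d=\bar K+e^\delta K_\delta-r-b$ is a function of size $O(\eta)$. Finally, $a=\bar K(4\eta)=1-O(\eta^2)$. Having chosen $\eta$ small enough, we get $\cL d\le a$ on $(0,4\eta)$.

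\paragraph{The segments.} For $s$ in the support of $K$, let
\[
r_s(x)=\begin{cases} r(x), & x\le0,\\ \bar\rho(x-s)-1_{s\ge4\eta}\,d(x)/a, & x>0.\end{cases}
\]
The two pieces have the same value and slope at $0$. The bounds above give $\cL r_s\ge0$, so $\pi^*r_s$ is the revenue curve of a market. Since $\int r_s\dd K(s)=r$, these markets average to the prior by Lemma~\ref{lem:mix}.

We have $r_s\le1=r_s(s)$, so the price $p^*e^s$ is optimal and earns $\pi^*$. Above this price $r_s(x)=\rho(x-s)$, so \eqref{eq:cs} is an equality. The outcome is $(A_k\pi^*,\pi^*)$. \qed

\subsection{Proofs of Corollary~\ref{cor:gain} and Proposition~\ref{prop:only}}

For the corollary, delete the types that buy nothing at $p^*$. The price $p^*$ remains optimal and \eqref{eq:dwl} becomes an equality. So consumer surplus under uniform pricing is $w-w_0-B_k\pi^*$. On the frontier, $\alpha$-surplus is $\alpha w+(1-\alpha-\alpha B_k)\Pi$, which gives the threshold. \qed

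\medskip
For the proposition, sufficiency is Theorem~\ref{thm:one}. For necessity, restrict types to $[1,1+\epsilon]$, with $\epsilon$ so small that all their monopoly prices are below $1$. Every market then has a unique optimal price, so a segmentation with profit $\pi^*$ charges $p^*$ to everyone. Hence no information is consumer-optimal for every prior. Applied segment by segment, this says that every refinement weakly lowers consumer surplus.

Theorem 1(i) of FHS states that, with strictly concave revenues, this property forces every demand curve to be a linear combination of the two extreme ones, on the interval between the lowest and highest monopoly prices. By analyticity, the functions $D_0(p/\theta)$ then lie in a two-dimensional space of functions on $(0,1)$. Differentiating twice in $\theta$ shows that $D_0$, $pD_0'$ and $p^2D_0''$ are linearly dependent. A nonconstant solution of such an Euler equation with limit $1$ at $0$ has the form $1-cp^k$ with $k>0$. Since $D_0(1)=0$, we have $c=1$. \qed

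\subsection{Proof of Theorem~\ref{thm:two}}

By Lemma~\ref{lem:mix} it suffices to consider the ceiling family. Multiply each type's demand by $G(\theta)$ and divide its mass by $G(\theta)$. This leaves \eqref{eq:value} unchanged.

Let $\varphi=G+pg$. Then $\varphi'=2g+pg'>0$, and $\varphi$ increases from $0$ to $\infty$. For $p<\theta$ we now have $R_p(p,\theta)=G(\theta)-\varphi(p)$, so $\varphi(p(\theta))=G(\theta)$.

Let $J(p,\theta)$ be $\alpha$ times the first-best surplus of type $\theta$, minus its $\alpha$-surplus at price $p$:
\[
J(p,\theta)=\alpha\int_0^{\min\{p,\theta\}}vg(v)\dd v+(2\alpha-1)R(p,\theta).
\]
Using $m\varphi'=pg$ and $m(0)=0$, differentiation gives
\begin{equation}\label{eq:J}
J(p,\theta)=\Lambda(p,\theta)-\alpha m(p)R_p(p,\theta)\qquad(p<\theta).
\end{equation}
Letting $p\uparrow\theta$ shows that $J\ge\Lambda$ for $p\ge\theta$.

Write $\psi(\theta)=\Lambda(p(\theta),\theta)=J(p(\theta),\theta)$. Then $\psi(\theta)=\Psi(G(\theta))$, where
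\[
\Psi(x)=\int_0^{\varphi^{-1}(x)}\kappa(v)\big(x-\varphi(v)\big)\dd v,\qquad \Psi'(x)=\int_0^{\varphi^{-1}(x)}\kappa(v)\dd v .
\]
Since $\kappa$ is nonincreasing, $\Psi$ is first convex and then concave; either range may be empty. For $\theta\ge q$, $\Lambda(q,\theta)$ is the tangent to $\Psi$ at $\varphi(q)$, evaluated at $G(\theta)$. If $q\in Q$, then $\Psi$ is convex up to $\varphi(q)$, so the minimum of $\Psi$ and this tangent is concave.

\begin{lem}\label{lem:dual}
If $p$ is optimal in a market $\nu$ and $q\in Q$, then
\[
\int J(p,\theta)\dd\nu\ \ge\ \int\min\{\Lambda(q,\theta),\psi(\theta)\}\dd\nu .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:mix}, $\int_{\theta>p}R_p(p,\theta)\dd\nu=0$. So \eqref{eq:J} gives $\int J(p,\theta)\dd\nu\ge\int\Lambda(p,\theta)\dd\nu$.

Suppose $p\le q$. Let $\Delta(v)\le0$ be the market's revenue at $v$ minus its revenue at $p$. Integration by parts gives
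\[
\int\big[\Lambda(q,\theta)-\Lambda(p,\theta)\big]\dd\nu=\kappa(q)\Delta(q)+\int_p^q\Delta\dd(-\kappa)\le0,
\]
which proves the claim in this case.

Suppose $p>q$. A type $\theta\le p$ generates no surplus, so $J(p,\theta)\ge\psi(\theta)$. Among the types $\theta>p$, the mean of $G(\theta)$ is $\varphi(p)$, so by \eqref{eq:J} the mean of $J(p,\theta)$ is $\Psi(\varphi(p))$. Now apply Jensen's inequality to the minimum of $\Psi$ and its tangent at $\varphi(q)$.
\end{proof}

\subsubsection{Statement (i)}

Take $\alpha=1/2$, so that $\kappa=m'/2\ge0$ and $J$ is half of deadweight loss. Each type's revenue is single-peaked, so $\Lambda(q,\theta)\le\psi(\theta)$ for all $q$. Apply Lemma~\ref{lem:dual} with $q=p^*$ and average over segments. The bound on consumer surplus then follows from $\Pi\ge\pi^*$.

\subsubsection{Statement (ii)}

By Lemma~\ref{lem:dual}, every $q\in Q$ gives an upper bound on $\alpha$-surplus. It suffices to attain one of these bounds. If $\kappa(0)<0$, or if $\kappa(0)=0$ and $\alpha<1/2$, then $\psi\le0$ and full information attains the bound for $q=0$. In the remaining cases $\kappa\ge0$ near $0$.

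\paragraph{Removing the highest types.} For $0\le t<\bar t=(f/g)(0+)$, split $f$ into $\min\{f,tg\}$ and the \emph{remainder} $(f-tg)^+$. Let $\tau(t)=\sup\{v\le\bar v:f(v)>tg(v)\}$. The remainder consists of types at most $\tau(t)$, and the other part consists of types at least $\tau(t)$. The function $\tau$ is continuous and tends to $0$ as $t\to\bar t$.

Let $\hat R$ be the remainder's revenue, and let $N=-R''/\varphi'$. On $(0,\tau(t))$ we have $\hat R''=-(N-t)\varphi'$. By Assumption~\ref{as:f}, $\hat R$ is strictly concave on an initial interval and convex after it. On the convex part its slope is negative, because it is positive and reaches zero at $\tau(t)$. So it has a unique maximizer $q(t)$, which is continuous in $t$, and $N-t$ is positive and nonincreasing on $(0,q(t)]$. The first-order condition gives $q(t)\le p(\tau(t))$. The inequality is strict if $\tau(t)<\bar v$, because the prior has no atom below $\bar v$.

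\paragraph{Opening markets in the remainder.} Fix $t$, write $q=q(t)$, and consider the curves \eqref{eq:seg}. The density of segment $s$ is $g$ below $s$, is $s^2g(s)/p^2$ on $[s,q]$, and is proportional to the remainder's density above $q$. It is continuous at $s$, and also at $q$ by the remainder's first-order condition. Since $(p^2g)'=p\varphi'>0$, the segment is $g$-bounded. Its types are all at least $s$, and both $s$ and $q$ are optimal.

Weight the segments by the measure $\xi$ on $(0,q]$ with $\xi([s,q])=N(s)-t$. For $p\le q$, Tonelli's theorem gives
\[
\int R_s'(p)\dd\xi(s)=\int_p^q\varphi'(v)\big(N(v)-t\big)\dd v=\hat R'(p).
\]
So $\int R_s\dd\xi=\hat R$ on $[0,q]$, and then also above $q$ by \eqref{eq:seg}. By Lemma~\ref{lem:mix} this is a segmentation of the remainder, and its profit is $\hat R(q)$.

Charge $s$ in segment $s$. By \eqref{eq:J}, the total of $J$ in that segment is $\int_0^s\kappa R_s'=\int_0^q\kappa R_s'$. So the total of $J$ over the remainder equals the total of $\Lambda(q,\theta)$. Each revealed type contributes $\psi(\theta)$.

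\paragraph{The threshold.} Let $\Gamma(q,\theta)=\psi(\theta)-\Lambda(q,\theta)=\int_q^{p(\theta)}\kappa R_p\dd p$. It remains to choose $t$ so that $q(t)\in Q$, $\Gamma(q(t),\cdot)\ge0$ on the remainder, and $\Gamma(q(t),\cdot)\le0$ on the revealed types.

The set of $t$ with $\kappa(q(t))\ge0$ and $\Gamma(q(t),\tau(t))\ge0$ is closed in $[0,\bar t)$ and contains all $t$ near $\bar t$. Take its least element, and write $q$ and $\tau$ for the corresponding values. Types with $p(\theta)\le q$ have $\Gamma\ge0$, because $\kappa\ge0$ on $[0,q]$. For higher types, $\Gamma$ is the gap between $\Psi$ and its tangent at $\varphi(q)$. As a function of $G(\theta)$, it starts at zero with zero slope and is convex and then concave. Hence $\Gamma(q,\theta)\ge0$ for all $\theta\le\tau$.

If $t=0$, no type is revealed and we are done. This is the case whenever $\alpha\ge1/2$, since then $\kappa\ge0$ everywhere. Profit is then $\pi^*$, and taking $\alpha=1/2$ shows that deadweight loss is $\ell$.

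If $t>0$, every $t'<t$ has $\Gamma(q(t'),\tau(t'))\le0$. Indeed, either this holds by the choice of $t$, or $\kappa<0$ on all of $[q(t'),p(\tau(t'))]$. By continuity $\Gamma(q,\tau)=0$. If $\tau=\bar v$, all revealed types equal $\tau$. Otherwise $q<p(\tau)$, and the shape of $\Gamma$ gives $\Gamma(q,\theta)\le0$ for all $\theta\ge\tau$. \qed

\subsection{Proof of Theorem~\ref{thm:three}}

Call a term \emph{negligible} if it is $O(e^{-c/\sigma})$ for some $c>0$, uniformly over markets. A log-concave density has exponentially decaying tails. The function $I$ is concave with $I(0)=I(1)=0$, because $I'=(h'/h)\circ H^{-1}$ is nonincreasing. The hypothesis says that the monotone function $u$ is regularly varying with index one. So its limit is uniform for $c$ in compact subsets of $(0,\infty)$, and $\sigma^2=o(u(\sigma))$.

Let $a$ be half of the lowest type. For small $\sigma$, every optimal price $p$ of every market $\mu$ lies between $a$ and twice the highest type. Write $H_i=H((p-\theta_i)/\sigma)$ and $D=1-\sum_i\mu_iH_i$. The first-order condition is
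\begin{equation}\label{eq:foc}
\sum_i\mu_iI(H_i)=\sigma D/p .
\end{equation}

\paragraph{Every segment bears the loss.} Only a negligible mass has willingness to pay below $a$. So either deadweight loss is at least $u(\sigma)$, or $D=1-o(1)$. In the second case fix $\eta<a/2$. Types below $p-\eta$ contribute negligibly to the left side of \eqref{eq:foc}. Let $U$ be the sum of $\mu_iH_i$ over the other types. Concavity gives $I(U)\ge(1-o(1))\sigma/p$, so $U\ge(1-o(1))u(\sigma)/p$.

The consumers counted in $U$ do not buy, and all but a negligible mass of them are willing to pay at least $p-2\eta$. Deadweight loss is therefore at least $(1-2\eta/a-o(1))u(\sigma)$. Since $\eta$ is arbitrary and $\Pi\ge\pi^*$, this gives the lower bound on deadweight loss and the upper bound on consumer surplus.

\paragraph{A segmentation that attains the bounds.} Let $\underline\mu$ be the smallest prior probability. Fix $\eta>0$ so that distinct types are more than $3\eta$ apart and $(\theta+2\eta)(1-\underline\mu)<\theta-\eta$ for every type $\theta$. Apply Proposition~\ref{prop:open} to the auxiliary revenue functions
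\[
\tilde R(p,\theta)=e^{\sigma^2p}R(p,\theta)\,1_{p\le\theta+\eta},
\]
and let the seller price the resulting segments using her true revenue. The two revenue functions differ by $O(\sigma^2)$ uniformly, so $\Pi\le\pi^*+O(\sigma^2)$.

Fix a segment, with true revenue $R_\mu$ and lowest type $\theta_j$. Then $\mu_j\ge\underline\mu$, and some $\tilde p\le\theta_j+\eta$ maximizes auxiliary revenue. For $p>\tilde p+\eta$ it follows that
\[
R_\mu(p)\le e^{-\sigma^2\eta}R_\mu(\tilde p)+\text{negligible}<R_\mu(\tilde p),
\]
because $R_\mu(\tilde p)$ is bounded away from zero. So every true optimal price satisfies $p\le\theta_j+2\eta$, and $H_i$ and $I(H_i)$ are negligible for all other types in the segment.

By \eqref{eq:foc}, $I(H_j)=O(\sigma)$, so $H_j$ is close to $0$ or to $1$. If it were close to $1$, revenue would be at most $(\theta_j+2\eta)(1-\underline\mu)+o(1)$, which is less than the revenue at price $\theta_j-\eta$. Hence $H_j=o(1)$, and \eqref{eq:foc} gives $H_j=(1+o(1))u(\sigma)/(\mu_jp)$. Deadweight loss is at most $p\mu_jH_j$ plus a negligible term, which is $(1+o(1))u(\sigma)$. Together with $\Pi=\pi^*+o(u(\sigma))$, this proves both claims. \qed

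\end{document}
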